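\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\def\sph{\mathbb{S}^{d-1}}
\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\ZZ{\mathbb{Z}}
\def\s{\sigma}
\def\eps{\varepsilon}
\def\BB{\mathfrak{B}}
\def\HH{\mathfrak{H}}
\def\TT{\mathcal{T}}
\def\proj{\operatorname{Proj}}

\begin{document}
\title{Deep Convolutional Neural Networks on Spheres: the Exact Value of a Shared Spline}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fang, Feng, Huang and Zhou approximated functions on the sphere $\sph$ by $J$ convolutional layers, downsampling, and two fully connected layers that apply one spline with about $2N$ knots to every feature. We ask how much a knot of this spline is worth, and show that the answer is $\log_2J$ bits. If $J^2=o(N)$ and $\log N=o(J)$, the worst uniform error on the unit ball of $W^r_\infty(\sph)$ is asymptotically equal to the error of the best possible code with $2N\log_2J$ bits. This holds for all $r>0$, with unrestricted real weights. We also bound the error from both sides for all $J$ and $N$. In particular, the least depth that permits accuracy $\eps$ has exact order $\log(1/\eps)$, whereas earlier constructions for this network use depth polynomial in $1/\eps$.
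\end{abstract}

\section{Introduction}

{\bf Deep convolutional neural networks} (CNNs) have few parameters because they use each weight many times. How much approximation power a weight gains from being reused is usually known only up to constants and logarithms. In this paper we determine the gain exactly for the shared output weights of the network introduced by Fang, Feng, Huang and Zhou \cite{FFHZ}.

Fix $d\ge3$ and a filter length $2\le S\le d$. Let $\s(u)=\max\{u,0\}$ act componentwise and put $d_j=d+jS$. A filter $w^{(j)}$ supported in $\{0,\dots,S\}$ defines the $d_j\times d_{j-1}$ {\bf convolutional matrix} $T^{(j)}=(w^{(j)}_{i-l})_{i,l}$. The convolutional layers are $h^{(0)}(x)=x$ and
\[
h^{(j)}(x)=\s\big(T^{(j)}h^{(j-1)}(x)-b^{(j)}\big),\qquad j=1,\dots,J,
\]
with the interior biases tied:
\begin{equation}\label{tied}
b^{(j)}_{S+1}=\dots=b^{(j)}_{d_j-S}.
\end{equation}
{\bf Downsampling} keeps the $D=\lfloor d_J/d\rfloor$ entries $h^{(J)}_d,h^{(J)}_{2d},\dots$. The two fully connected layers of \cite{FFHZ} have widths $(2N+3)D$ and $D$, and their matrices are block diagonal with equal blocks. They produce the following functions.

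\begin{definition}
Let $t_i=-1+(i-2)/N$. The {\bf hypothesis space} $\HH_{J,N}$ consists of the functions
\begin{equation}\label{space}
c_0+\sum_{j=1}^{D}c_j\,\s\Big(\sum_{i=1}^{2N+3}\theta_i\,\s\big(h^{(J)}_{jd}(x)-B-t_i\big)-B'\Big),\qquad x\in\sph,
\end{equation}
where the filters, the biases satisfying \eqref{tied}, and $c_j,\theta_i,B,B'$ are arbitrary real parameters. We call $\sum_i\theta_i\s(\cdot-t_i)$ the {\bf shared spline}.
\end{definition}

There are $2N+O(J)$ free parameters. In the Sobolev estimates of \cite{FFHZ}, the shared spline approximates a zonal kernel and carries no information about the target function, and $N$ is a prescribed function of $J$. We let $J$ and $N$ vary independently and ask how much of the target function one weight $\theta_i$ can describe.

\section{Main Results on Depth and Knots}

Throughout, $k=d-1$ and $r>0$. With $\Delta_0$ the Laplace--Beltrami operator, the unit ball of $W^r_\infty(\sph)$ and its approximation error are
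\[
\BB=\{f:\|(I-\Delta_0)^{r/2}f\|_\infty\le1\},\qquad
E(J,N)=\sup_{f\in\BB}\ \inf_{F\in\HH_{J,N}}\|f-F\|_\infty .
\]
The {\bf metric entropy} $H(\eps;\mathcal F)$ of a function class is the binary logarithm of the least number of closed uniform balls of radius $\eps$ that cover it. The centers may be any bounded functions. We write $H(\eps)=H(\eps;\BB)$. Up to rounding, this is the number of bits that an optimal code needs to describe the functions in $\BB$ with accuracy $\eps$.

Our first result, proved in Section \ref{proofs}, gives the error together with its leading constant.

\begin{thm}\label{thm1}
Let $d\ge3$, $2\le S\le d$ and $r>0$. If $J\to\infty$, $J^2/N\to0$ and $(\log N)/J\to0$, then
\begin{equation}\label{main}
E(J,N)=(1+o(1))\left(\frac{\gamma}{2N\log_2J}\right)^{\frac r{d-1}},
\qquad \gamma=\lim_{\eps\to0}\eps^{\frac{d-1}r}H(\eps).
\end{equation}
The limit defining $\gamma$ exists and lies in $(0,\infty)$.
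\end{thm}

\begin{remark}
Let $J=J(\eps)$ satisfy $\log(1/\eps)=o(J)$ and $J^2\log J=o(\eps^{-k/r})$. By Theorem \ref{thm1} and Proposition \ref{lower} below, the least number $2N+3$ of spline weights for which $E(J,N)\le\eps$ is
\[
(1+o(1))\,\frac{H(\eps)}{\log_2J}.
\]
So each weight is worth $\log_2J$ bits, whatever $d$, $r$ and $S$ are. Large or very precise weights cannot increase this value.
\end{remark}

Our second result covers all pairs $(J,N)$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d,r,S$.

\begin{thm}\label{thm2}
Let $d\ge3$, $2\le S\le d$ and $r>0$. For all $J\ge2$ and $N\ge1$,
\[
c\Big[\big((J^2+N)\log J\big)^{-\frac rk}+e^{-CJ}\Big]\le E(J,N)\le
C\Big[\big(J^2+N\log J\big)^{-\frac rk}+e^{-cJ}\Big].
\]
\end{thm}

\begin{remark}
The least depth that permits accuracy $\eps$ is therefore of exact order $\log(1/\eps)$. At a depth of this order, $O(\eps^{-k/r}/\log\log(1/\eps))$ free parameters suffice. Theorem \ref{thm2} also shows that the range in Theorem \ref{thm1} is nearly the largest possible: \eqref{main} fails if $N=o(J^2/\log J)$, and it fails if $\log N\ge C'J$ with $C'$ large.
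\end{remark}

\section{Spherical and Entropy Analysis for Deep CNNs}

This section presents the steps of the argument. All lemmas are proved in Section \ref{proofs}. We fix the integer $s=\lfloor r\rfloor+1$ and write $\Omega$ for the area of $\sph$.

\subsection{Near-best approximation and entropy on spheres}

Let $\proj_j$ be the projection onto the spherical harmonics of degree $j$, on which $-\Delta_0$ acts as $j(j+k-1)$. Let $Z_j$ be its kernel for the normalized measure. Fix a smooth function $\eta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put $L_n=\sum_j\eta(j/n)\proj_j$. We use four classical facts. The first three are in \cite{BD,DX} and the last is in \cite{KT}.
\begin{itemize}
\item[(F1)] $\|f-L_nf\|_\infty\le Cn^{-r}$ for $f\in\BB$.
\item[(F2)] A spherical polynomial $p$ of degree at most $n$ has geodesic Lipschitz constant at most $n\|p\|_\infty$, and $\|p\|_{C^s}\le Cn^s\|p\|_\infty$.
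\item[(F3)] If $\mu$ is smooth and supported in a compact subinterval of $(0,\infty)$, and $x,x'$ have geodesic distance $\vartheta$, then
\[
\Big|\sum_j\mu(j/n)Z_j(x,x')\Big|\le C_\mu n^k(1+n\vartheta)^{-k-1}.
\]
Here $C_\mu$ depends only on $d$, the interval, and bounds for finitely many derivatives of $\mu$.
\item[(F4)] The unit balls of $C^s([0,1]^k)$ and $C^s(\sph)$ have entropy at most $C\eps^{-k/s}$ for all $\eps>0$.
\end{itemize}

\begin{lem}\label{entropy}
For $f\in\BB$ we have $\|f\|_\infty\le C$ and $\|L_nf\|_{C^s}\le Cn^{s-r}$. Moreover, $H(\eps)\le C\eps^{-k/r}$ for all $\eps>0$, and $H(\eps)\ge c\eps^{-k/r}$ for small $\eps$.
\end{lem}

\subsection{Flattening a frequency band}

Almost all of the entropy of $\BB$ sits in one frequency band. For an integer $A\ge2$ put
\[
\TT_n=n^r(L_{An}-L_n)(I-\Delta_0)^{-r/2}.
\]
A {\bf chart} is a map $\iota(y)=\sqrt{1-|y|^2}\,e_0+\sum_{i=1}^ky_ie_i$ on the open unit ball of $\RR^k$, where $e_0,\dots,e_k$ is an orthonormal basis of $\RR^d$. Its inverse is the restriction of a linear map. In every chart, $\TT_n$ is close to the same convolution. This will let one dictionary serve the whole sphere.

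\begin{lem}\label{flat}
For each $A$ there is a Schwartz function $\kappa$ on $\RR^k$ with the following property. Given $\tau>0$, there are $\rho\in(0,1/2)$, $Y$ and $n_0$ such that
\[
\big|(\TT_n\Psi)(\iota(y_0))-(\kappa*\Phi)(ny_0)\big|\le\tau
\]
whenever $n\ge n_0$, $\iota$ is a chart, $|y_0|\le\rho$, and the functions $\Psi$ on $\sph$ and $\Phi$ on $\RR^k$ are bounded by $1$ and satisfy $\Psi(\iota(y))=\Phi(ny)$ for $|y-y_0|\le Y/n$.
\end{lem}

\subsection{Realizing table look-up by deep CNNs}

\begin{definition}
A {\bf superposition of type} $(q,L,\nu)$ is a sum of at most $L$ terms $c_j\s(g(v_j(x)))$. Here $g$ is continuous on $[0,q]$ and affine between consecutive integers. The $v_j:\sph\to[0,q]$ are affine functions of the last hidden layer of one fully connected ReLU network of width at most $\nu$ and depth at most $L$.
\end{definition}

Scalar multiples have the same type. A sum of superpositions of types $(q,L,\nu)$ and $(q',L',\nu')$ has type $(q+q'+1,L+L',\nu+\nu')$: run the networks in parallel and place the two splines side by side.

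\begin{lem}\label{realize}
There is $C_\nu$, depending only on $\nu$ and $d$, such that every superposition of type $(q,L,\nu)$ belongs to $\HH_{J,N}$ when $q\le2N$ and $J\ge C_\nu L$.
\end{lem}

Let $\iota$ be a chart and $Q$ a closed cube in its domain. A {\bf patch} on $\iota(Q)$ is a pair $(\omega,y)$. The affine map $y:\RR^d\to\RR^k$ is $\iota^{-1}$ followed by the rescaling of $Q$ onto $[0,1]^k$. The function $\omega:\sph\to[0,1]$ is the restriction of a continuous piecewise linear function and has compact support in $\iota(\operatorname{int}Q)$. If finitely many sets $\iota_i(\operatorname{int}Q_i)$ cover the sphere, they carry patches with $\sum_i\omega_i=1$, obtained by grouping the nodal functions of a fine triangulation of $\RR^d$. Put $\phi(y)=\prod_{i=1}^k\s(1-|y_i|)$.

\begin{lem}\label{lookup}
For each patch $(\omega,y)$ there are $\nu,C_1,M_0$ such that the following hold for all integers $M\ge M_0$ and $R\ge2$.
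\begin{itemize}
\item[(a)] Let $\alpha$ be a multi-index with $|\alpha|<s$, and let $|c_z|\le1$ for $z\in\{0,\dots,M\}^k$. Then $\omega y^\alpha\sum_zc_z\phi(My-z)$ is within $1/R$ of a superposition of type $(2(M+1)^k,C_1\log(MR),\nu)$.
\item[(b)] Let $v$ be a function on $[0,1]^k$. Suppose that its blocks $v((b+\cdot)/M)$, $b\in\{0,\dots,M-1\}^k$, viewed as functions on $[0,1]^k$, are bounded by $\Lambda$, are $\Lambda$-Lipschitz, and are covered by $P$ balls of radius $\eps$. Then some superposition $F$ of type $(M^k,C_1(\log M+PR^k),\nu)$ satisfies
\[
|F-\omega\,v(y)|\le\eps\omega+C_1(\Lambda+\eps)/R\qquad\text{on }\sph.
\]
\end{itemize}
\end{lem}

Part (b) spends exactly one spline interval on each block, and this interval selects one of $P$ dictionary entries. The two parts together give a bound of the right order for smooth functions.

\begin{lem}\label{smooth}
There are $\nu$ and $q_0$ such that, for integers $q\ge q_0$ and $P\ge3$, every $u$ with $\|u\|_{C^s(\sph)}\le1$ is within $C(q\log P)^{-s/k}$ of a superposition of type $(q,C(\log q+P^2),\nu)$.
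\end{lem}

\subsection{Counting and saturation}

The lower bounds rest on two lemmas. The first has the exact leading term needed for Theorem \ref{thm1}.

\begin{lem}\label{count}
Let $0<\tau<1$, $J\ge2$, and $(x_i,u_i)\in\sph\times\RR$ for $i=1,\dots,m$. The binary logarithm of the number of vectors $({\bf1}[F(x_i)>u_i])_{i=1}^m$ with $F\in\HH_{J,N}$ is at most
\[
2N\log_2J+\tau m+C_\tau(N+J^2\log J).
\]
\end{lem}

\begin{lem}\label{saturate}
$E(J,N)\ge e^{-CJ}$ for all $J\ge2$ and $N\ge1$.
\end{lem}

\section{Comparison with Related Work}

The rate proved in \cite{FFHZ} is $J^{-\min\{r/(2(k+\tau)),1/2\}}$ for small $\tau>0$, with $N\le J$. Feng, Huang and Zhou \cite{FHZ} used cubature to obtain $L_p$ estimates. Lei et al.\ \cite{Lei} on spheres, and H.~Zhou and Shi \cite{ZS} on manifolds, treated Sobolev norms using powers of ReLU. In these works the convolutional layers compute linear features through the factorization of D.-X.~Zhou \cite{Zhou}, and the single-channel depth is polynomial in $1/\eps$. This depth is a reason given in \cite{ZS} for passing to many channels. Theorem \ref{thm2} shows that logarithmic depth is sufficient and necessary for uniform approximation by the single-channel network \eqref{space}. Yang and Zhou \cite{YZ} asked, for a closely related CNN, whether the exponent in the depth can be doubled. The term $J^2$ in Theorem \ref{thm2} is such a doubling. It is a by-product of Lemma \ref{realize} and a theorem of Siegel \cite{Siegel}.

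For fully connected ReLU networks, optimal orders are known \cite{Siegel,Nagler}. Nagler's result \cite{Nagler} includes a logarithmic gain in the width and matches the entropy bound up to constant factors. Theorem \ref{thm1} determines the constant as well. I do not know an earlier result of this precision for a network with unrestricted real weights on a multivariate Sobolev ball. For such weights the lower bound cannot be read off from the definition of entropy, since $\HH_{J,N}$ has infinite entropy.

Several ideas come from earlier work. Sharing one table among many short blocks to gain a logarithm is Lupanov's method of circuit synthesis \cite{Lupanov}. Superpositions with one outer function go back to Lorentz \cite{Lorentz}, and Schmidt-Hieber \cite{SH} combined a deep inner network with a wide outer layer for smoothness at most one. Storing information in the zeros of a spline that is passed through a ReLU appears in \cite{SYZ,DDFHP}. Entropy per unit volume is used in \cite{KT,CE}. Lemma \ref{count} refines the layerwise count of \cite{BHLM} by a bound that distinguishes degrees in different variables; see \cite{BR} for general bounds of that kind. Lemma \ref{saturate} uses Maiorov's sign counting for ridge functions \cite{Maiorov} and is a quantitative relative of the theorems of Vitushkin and Khenkin \cite{VK}.

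\section{Proof of the Main Results}\label{proofs}

\subsection{Proving the lemmas on spherical analysis}

\begin{proof}[Proof of Lemma \ref{entropy}]
The operator $L_1(I-\Delta_0)^{-r/2}$ has a polynomial kernel, so $\|L_1f\|_{C^s}\le C$, and $\|f\|_\infty\le C$ by (F1). For $m\le m'\le2m$, (F1) and (F2) give $\|L_{m'}f-L_mf\|_{C^s}\le Cm^{s-r}$. Since $s>r$, dyadic summation gives $\|L_nf\|_{C^s}\le Cn^{s-r}$. Then (F1) and (F4) give $H(Cn^{-r})\le Cn^k$. As $\BB$ is bounded, the upper estimate follows for all $\eps$.

Let $V_n$ be the span of the harmonics with degrees in $[n,2n]$, so $\dim V_n\ge cn^k$. On $V_n$ the operator $n^{-r}(I-\Delta_0)^{r/2}$ agrees with a multiplier satisfying (F3) uniformly in $n$. Hence $\BB$ contains the uniform ball of $V_n$ of some radius $c'n^{-r}$. By volume comparison this ball contains $2^{\dim V_n}$ points at mutual distance at least $c'n^{-r}/2$. Thus $H(c'n^{-r}/5)\ge cn^k$.
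\end{proof}

\begin{proof}[Proof of Lemma \ref{flat}]
We have $\TT_n=\sum_j\mu_n(j/n)\proj_j$, where
\[
\mu_n(u)=\big(u^2+(k-1)u/n+n^{-2}\big)^{-r/2}\big(\eta(u/A)-\eta(u)\big).
\]
These functions are supported in $[1,2A]$ and converge with all derivatives to a function $\mu$. Let $K_n(\vartheta)$ be the kernel of $\TT_n$ for surface measure. By (F3), $|K_n(\vartheta)|\le C_An^k(1+n\vartheta)^{-k-1}$.

By Laplace's formula, $Z_j$ at distance $\vartheta$ is the mean of $(\cos\vartheta+i\xi_1\sin\vartheta)^j$ over $\xi\in\mathbb S^{k-1}$, multiplied by the dimension of the space of harmonics of degree $j$. That dimension is $(2+o(1))j^{k-1}/(k-1)!$. Passing to the limit in a Riemann sum gives
\[
n^{-k}K_n(|z|/n)\to\kappa(z):=c_k\int_{\RR^k}\mu(|\xi|)e^{i\xi\cdot z}\,d\xi
\]
locally uniformly in $z$, for a constant $c_k$. The function $\kappa$ is radial and Schwartz.

For large $n$, points outside $\iota(\{|y-y_0|\le Y/n\})$ have geodesic distance at least $Y/n$ from $\iota(y_0)$. Choose $Y$ so that these points contribute at most $\tau/4$ to $\TT_n\Psi$, and so that $\int_{|z|>Y}|\kappa|\le\tau/4$. In the remaining integral put $y=y_0+z/n$. For $|z|\le Y$ the area element is $n^{-k}(1+O(\rho^2)+o(1))\,dz$, and the distance from $\iota(y)$ to $\iota(y_0)$ is $n^{-1}|z|(1+O(\rho^2)+o(1))$. For small $\rho$ and large $n$ this integral is therefore within $\tau/2$ of $\int_{|z|\le Y}\kappa(z)\Phi(ny_0+z)\,dz$.
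\end{proof}

\subsection{Proving the lemma on realization}

\begin{proof}[Proof of Lemma \ref{realize}]
We regard layers as finitely supported sequences and write ${\bf e}_p$ for the unit sequence at $p$.

{\it Step 1: long filters.} This step follows \cite{Zhou}. Let the current layer be $h$, let $W$ be supported in $\{0,\dots,K\}$ with $K\ge1$, and let $\beta\in\RR$. We claim that $K$ further layers can produce $\s(W*h-\beta{\bf1})$. Factor the polynomial $\sum_iW_iz^i$ into $K$ real factors of degree at most two and use them as filters. Put $\beta_0=0$ and $\beta_K=-\beta$. For $0<l<K$, let $\beta_l$ bound the absolute values of all entries of the $l$th partial convolution on $\sph$. At step $l$, with convolutional matrix $T$, use the bias $\beta_{l-1}T{\bf1}-\beta_l{\bf1}$. It satisfies \eqref{tied}, because the interior row sums of $T$ are equal. The input of $\s$ at step $l$ is then the partial convolution plus $\beta_l{\bf1}$, which proves the claim.

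{\it Step 2: one fully connected layer.} We may assume that $\nu\ge d$, that all layers of the given network have width $\nu$, and that its input is $(x+{\bf1},0,\dots,0)$. We represent a layer $a(x)\in\RR^\nu$ by
\begin{equation}\label{state}
h={\bf e}_p+\eps\sum_{j=1}^\nu a_j(x)\,{\bf e}_{p+ju},\qquad u\in\{1,\nu+1\},\qquad \eps\sum_j|a_j(x)|\le\frac18,
\end{equation}
where $\eps>0$. The constant entry at $p$ will supply the biases that \eqref{tied} forbids. The first layer produces \eqref{state} for the input, with $p=u=1$: take the filter $\eps{\bf e}_1$, the biases $b_1=-1$ and $b_2=\dots=b_{d+1}=-\eps$, and all other biases zero.

Let the next layer be $\s(Ga+b)$, and let $u'$ be the other element of $\{1,\nu+1\}$. Put $n_i=\nu(\nu+1)+iu'$. The numbers $n_i-ju$ with $0\le i,j\le\nu$ are distinct and lie in $[0,2\nu(\nu+1)]$. So we may define
\[
W_{n_0}=2,\qquad W_{n_i}=1+\eps\eps'b_i,\qquad W_{n_i-ju}=\eps'G_{ij}\qquad(1\le i,j\le\nu),
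\]
and $W=0$ elsewhere. Then $W*h$ equals $2$ at $p+n_0$ and $1+\eps\eps'(Ga+b)_i$ at $p+n_i$. For small $\eps'>0$ we have $|W|\le2$ everywhere and $|W|\le1/4$ off $\{n_0,\dots,n_\nu\}$. All other entries of $W*h$ are then at most $1/4+2/8<1$. Hence, for small $\eps'$, the sequence $\s(W*h-{\bf1})$ represents the next layer in the form \eqref{state}, with $p+n_0$, $u'$, $\eps\eps'$ in place of $p$, $u$, $\eps$. By Step 1 this takes $2\nu(\nu+1)$ layers.

{\it Step 3: the output.} Let \eqref{state} represent the last hidden layer. Choose positions $n_1<n_2<\cdots$, one for each term of the superposition, such that $d$ divides $p+n_i$ and such that $n_1$ and all gaps lie in $(\nu(\nu+1),\nu(\nu+1)+d]$. The numbers $n_i-ju$ are again distinct. So some filter $W$ of length $O_{\nu,d}(L)$ satisfies $(W*h)_{p+n_i}=v_i/N-1$ for all $i$. Apply Step 1 with $\beta=-1$, and fill the remaining layers with the filter ${\bf e}_0$ and zero bias. The entries $v_i/N$ survive downsampling. In \eqref{space} take $B=1$ and $B'=c_0=0$, choose the shared spline equal to $g(N(t+1))$ for $-1\le t\le q/N-1$, and give the unused entries coefficient zero.
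\end{proof}

\subsection{Proving the lemmas on table look-up}

We use the following operations of ReLU networks of fixed width on bounded inputs.
\begin{itemize}
\item Any fixed continuous piecewise linear function is computed exactly \cite{Arora}. So is clipping to an interval.
\item Products are computed with error $1/R$ in depth $O(\log R)$ \cite{Yarotsky}.
\item The function $\operatorname{dist}(t,3\ZZ)$ on $[-3,K]$ is computed exactly in depth $O(\log K)$. Add $3$, apply the folds $t\mapsto|t-3\cdot2^i|$ for $i$ decreasing to $0$, and take $\min\{t,3-t\}$.
\item For any $0<\tau<1$, a network of depth $O(\log K)$ returns $\lfloor t\rfloor$ for all $t\in[0,K]$ with fractional part at most $1-\tau$. This is bit extraction \cite{BHLM}. With $\chi(u)=(\s(u+\tau)-\s(u))/\tau$, the steps $t\mapsto t-2^i\chi(t-2^i)$, for $i$ decreasing to $0$, leave the fractional part.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lookup}]
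Put $K=M$ in (a). Put $K=MR$ and $\alpha=0$ in (b). Clip $y$ to $[0,1]^k$, which changes nothing on the support of $\omega$. Take $M_0\ge2$ so that $y$ maps this support into $[0,1-1/M_0]^k$.

For each color $\ell\in\{0,1,2\}^k$ define
\[
\phi_{\ell,i}=\s\big(1-\operatorname{dist}(Ky_i-\ell_i,3\ZZ)\big),\qquad
\psi_\ell=\omega\,y^\alpha\prod_{i=1}^k\phi_{\ell,i}.
\]
Call $\ell$ active at $x$ if $m_\ell=\min\{\omega,\phi_{\ell,1},\dots,\phi_{\ell,k}\}$ is positive there. In that case exactly one node $z_\ell\equiv\ell\pmod3$ satisfies $|Ky-z_\ell|_\infty<1$. For any coefficients,
\begin{equation}\label{colors}
\omega y^\alpha\sum_zc_z\phi(Ky-z)=\sum_{\ell\text{ active}}c_{z_\ell}\psi_\ell .
\end{equation}
Compute $\psi_\ell$ with error $3^{-k}/R$ and clip the result to $[0,m_\ell]$. Since $0\le\psi_\ell\le m_\ell$, the clipped function $\tilde\psi_\ell$ is no less accurate. It vanishes where $\ell$ is inactive. Where $\ell$ is active,
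\[
(z_\ell)_i=\ell_i+3\big\lfloor(Ky_i-\ell_i+3/2)/3\big\rfloor,
\]
and the argument of the floor has fractional part in $[1/6,5/6]$. So $z_\ell$, and then $\lfloor z_\ell/R\rfloor$, are computed exactly there. All this takes fixed width and depth $O(\log(MR))$. Below, every computed address is clipped to its range. Its value at inactive points will not matter, because each term is a difference that vanishes when $\tilde\psi_\ell=0$.

(a) Number the nodes by an affine function $\beta(z)\in\{0,\dots,(M+1)^k-1\}$, and let $\beta_\ell$ be the computed number of $z_\ell$. Let $g=1$ at even integers and $g(2\beta(z)+1)=1+c_z$. Then
\[
\s\big(g(2\beta_\ell+\tilde\psi_\ell)\big)-\s\big(g(2\beta_\ell)\big)
\]
equals $c_{z_\ell}\tilde\psi_\ell$ where $\ell$ is active, and $0$ elsewhere. Sum over $\ell$ and use \eqref{colors}.

(b) Let $f_0,\dots,f_{P-1}$ be the centers of the balls. We may assume they are bounded by $\Lambda+\eps$. Number the blocks affinely by $\beta\in\{0,\dots,M^k-1\}$, and let $f_{a(\beta)}$ be within $\eps$ of block $\beta$. By the choice of $M_0$, every active node is $z=Rb+z'$ with $b\in\{0,\dots,M-1\}^k$ and $z'\in\{0,\dots,R-1\}^k$. Put $c_z=f_{a(\beta)}(z'/R)$, where $\beta$ is the number of $b$. Then $|c_z-v(z/K)|\le\eps$. Hence \eqref{colors} is within $(\eps+\sqrt k\,\Lambda/R)\omega$ of $\omega v(y)$.

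We first tabulate the dictionary. Number the offsets $z'$ affinely by $p\in\{0,\dots,R^k-1\}$ and put $U=2R^k$. Let $G$ be continuous, affine between consecutive integers, zero at even integers and outside $[0,PU]$, and such that $G(aU+2p+1)=f_a(z'/R)$. Write $G(t)=\sum_{l=0}^{PU}G_l\s(t-l)$. Since $G$ has compact support, $\sum_lG_l\cdot(t-l)\equiv0$. Therefore
\begin{equation}\label{twosided}
G(t)=\sum_lG_l\,\s(t-l)=\sum_lG_l\,\s(l-t).
\end{equation}

Next we store $a(\beta)$ in the position of a zero of $g$. For $0<\lambda\le1/(4PU)$ put
\[
\xi_\beta=\tfrac12-\lambda Ua(\beta),\qquad g(0)=1,\qquad g(\beta+1)=-g(\beta)\frac{1-\xi_\beta}{\xi_\beta}.
\]
For $|t|\le PU$ this gives $g(\beta+\frac12+\lambda t)=-\lambda g(\beta)(t+Ua(\beta))/\xi_\beta$. By \eqref{twosided}, for either sign of $g(\beta)$ and for $0\le t\le U$,
\[
\Xi(\beta,t):=\frac1{2\lambda}\sum_lG_l\,\s\Big(g\big(\beta+\tfrac12+\lambda(t-l)\big)\Big)
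=\frac{|g(\beta)|}{2\xi_\beta}\,G\big(t+Ua(\beta)\big).
\]
The finitely many factors $|g(\beta)|/(2\xi_\beta)$ tend to $1$ as $\lambda\to0$. The sum defining $\Xi$ also makes sense for real $\beta\in[0,M^k-1]$. With the computed addresses $\beta_\ell,p_\ell$, set
\[
F=\sum_\ell\big[\Xi(\beta_\ell,2p_\ell+\tilde\psi_\ell)-\Xi(\beta_\ell,2p_\ell)\big].
\]
This is a superposition with $q=M^k$ and $2\cdot3^k(PU+1)$ terms. As $\lambda\to0$ it converges uniformly to $\sum_{\ell\text{ active}}c_{z_\ell}\tilde\psi_\ell$, which is within $(\Lambda+\eps)/R$ of \eqref{colors}. A small $\lambda$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{smooth}]
Fix finitely many patches with $\sum\omega_i=1$. On one of them let $v$ be $u$ in the coordinates $y$, so $\|v\|_{C^s([0,1]^k)}\le C$. Take $M=\lfloor cq^{1/k}\rfloor$ and let $p_z$ be the Taylor polynomial of $v$ of degree $s-1$ at $z/M$. Write
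\[
v=\sum_z\phi(M\cdot-z)\,p_z+\sum_z\phi(M\cdot-z)(v-p_z)=v_1+v_2 .
\]
The monomial coefficients of the $p_z$ are bounded. Lemma \ref{lookup}(a) with $R=\lceil(q\log P)^s\rceil$, applied to each monomial, approximates $\omega v_1(y)$ with the required accuracy.

Each block of $M^sv_2$ has the form $\sum_{z\in\{0,1\}^k}\phi(\cdot-z)u_z$ with $\|u_z\|_{C^s([0,1]^k)}\le C$, by Taylor's theorem. The blocks are thus uniformly bounded and Lipschitz. By (F4) they are covered by $P$ balls of radius $C(\log P)^{-s/k}$. Lemma \ref{lookup}(b) with $R=\lceil(\log P)^s\rceil$, for which $PR^k\le CP^2$, approximates $\omega v_2(y)$ within $CM^{-s}(\log P)^{-s/k}$. Add this bounded number of superpositions. For small $c$ they use at most $q$ intervals.
\end{proof}

\subsection{Proving the lemma on counting}

Warren's theorem \cite[Theorem 2]{Warren} implies that for $M\ge p$ polynomials of degree at most $\Delta$ on $\RR^p$, the set where none vanishes has at most $2(4e\Delta M/p)^p$ connected components. A direct application would charge the degree, which is about $J$, to every spline weight. The next lemma avoids this. By a pattern of polynomials $P_1,\dots,P_M$ we mean a value of the vector $({\bf1}[P_i>0])_i$.

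\begin{lem}\label{warren}
Let $p,\Delta\ge1$ and $q\ge0$. Suppose that $M$ polynomials in $(a,\theta)\in\RR^p\times\RR^q$ have degree at most $\Delta$ in $a$ and are affine in $\theta$. Then they have at most $2\Delta^p\big(16e\max\{1,M/(p+q)\}\big)^{p+q}$ patterns.
\end{lem}

\begin{proof}
By repeating polynomials, assume $M\ge p+q$. Choose one witness $(a,\theta)$ for each pattern. Subtracting a small positive constant from all polynomials keeps the patterns at the witnesses and makes all values there nonzero. Take $R$ with $|\theta_i|<R$ at every witness, and substitute $\theta_i=R\,\mathsf T(u_i)$, where $\mathsf T$ is the Chebyshev polynomial of degree $\Delta$. Adjoin the $q$ polynomials $1-\mathsf T(u_i)^2$.

Each witness has $\Delta^q$ preimages, and the zeros of the adjoined polynomials separate them. Preimages of different witnesses are separated by their signs. We now have at most $2M$ polynomials of degree at most $2\Delta$. So $\Delta^q$ times the number of patterns is at most $2(16e\Delta M/(p+q))^{p+q}$.
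\end{proof}

\begin{proof}[Proof of Lemma \ref{count}]
Put $q=2N+3$, and let $a\in\RR^p$, $p\le CJ$, collect all parameters other than $\theta$. The case $m<q$ is trivial, so let $m\ge q$. We count activation patterns at $x_1,\dots,x_m$ layer by layer. Once the patterns of the earlier layers are fixed, the inputs of $\s$ in the next layer are fixed polynomials. They have degree at most $J+1$ in $a$ and are affine in $\theta$. The same holds for $F(x_i)-u_i$ at the end.

In each of the first $J+1$ layers there are at most $Cm^2J$ polynomials, and they do not involve $\theta$. By Lemma \ref{warren} with no affine variables, these layers together contribute a factor $\exp(CJ^2\log(mJ))$. Layer $J+2$ has $mD\le CmJ$ polynomials, and the output has $m$. They contribute at most
\[
4(J+1)^{2p}\,(CmJ/q)^{p+q}\,(Cm/q)^{p+q}.
\]
The binary logarithm of the total is therefore at most
\[
q\log_2J+2q\log_2(Cm/q)+CJ^2\log(mJ).
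\]
Write $\log(mJ)=\log(m/J^2)+3\log J$. The inequality $b\log(m/b)\le\tau'm+b\log(1/\tau')$, used with $b=q$, with $b=J^2$, and with a small $\tau'>0$, gives the claim.
\end{proof}

\subsection{Proving the lemma on saturation}

\begin{proof}[Proof of Lemma \ref{saturate}]
{\it Step 1.} We show that for any parameters, $h^{(J)}$ is affine on some ball of $\RR^d$ with center on $\sph$ and radius $\rho=e^{-CJ}$.

Consider a circle in $\RR^d$. An affine function vanishes on it identically or at no more than two points, and each neuron has at most $S+1$ inputs. So a neuron of layer $j$ is affine, with constant activation state, on each arc left after removing $K_j$ points, where $K_0=0$ and $K_j\le3(S+1)K_{j-1}+2$. Hence the activation pattern of all convolutional neurons changes at no more than $K=e^{CJ}$ points of the circle.

Put $\vartheta=1/(kK)$ and $\lambda=2/(1+\cos\vartheta)$. For a uniformly random orthonormal basis $e_0,\dots,e_k$, consider the points
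\[
x_0=\lambda e_0,\qquad x_i^\pm=\lambda(e_0\cos\vartheta\pm e_i\sin\vartheta),\quad i=1,\dots,k.
\]
Conditionally on the plane spanned by $e_0$ and $e_i$, the patterns at $x_0$ and $x_i^\pm$ differ with probability at most $K\vartheta/(2\pi)$. So for some basis all $2k+1$ points have the same pattern. The set of inputs with a given pattern is convex, and $h^{(J)}$ is affine on it. The convex hull of our points is a pyramid whose axis has midpoint $e_0$. It contains the ball of radius $c\vartheta^2$ about $e_0$.

{\it Step 2.} Give $Q=[-1,1]^2$ its normalized measure. Let $\Pi_m$ be the space of bivariate polynomials of degree at most $m$, let $n=\dim\Pi_m$, and let $p_1,\dots,p_n$ be its orthonormal basis of Legendre products. Take $m=C_0D^2$ with a large integer $C_0$. We claim that some $p=\sum_i\pm p_i$ has $L_2(Q)$ distance at least $1$ from every function
\begin{equation}\label{rational}
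\sum_{j=1}^DG_j(a_j/b),\qquad a_j,b\in\Pi_2,\quad b>0,\quad G_j\text{ continuous}.
\end{equation}

Let $V_j=b\nabla^\perp a_j-a_j\nabla^\perp b$, where $\nabla^\perp=(-\partial_2,\partial_1)$. If $a_j/b$ is constant, take $V_j=(1,0)$ instead. Then $V_j\ne0$ has degree at most $3$ and $V_j\cdot\nabla(a_j/b)=0$. Put $\chi=(1-y_1^2)(1-y_2^2)$ and define
\[
\mathcal A_j:\Pi_{m-6}\to\Pi_m,\qquad \mathcal A_ju=\operatorname{div}(\chi uV_j).
\]
Integration by parts, first for smooth $G_j$, shows that $G_j(a_j/b)$ is orthogonal to the range of $\mathcal A_j$. So its vector of coefficients $\zeta_j\in\RR^n$ satisfies $\mathcal A_j^T\zeta_j=0$.

If $\mathcal A_ju=0$, then $\chi uV_j=\nabla^\perp U$ for some $U\in\Pi_{m+2}$. This $U$ determines $u$ and satisfies $V_j\cdot\nabla U=0$. A polynomial that is constant along the flow of $V_j$ is determined by its restriction to a line transversal to $V_j$ at one point. Hence $\dim\ker\mathcal A_j\le m+3$.

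It follows that a maximal nonsingular submatrix of $\mathcal A_j$ omits at most $Cm$ rows and columns, so there are at most $m^{Cm}$ choices for it. Fix a choice, and write the free coordinates of $\zeta_j$ as the determinant times new variables. By Cramer's rule, $\zeta_j$ is then a polynomial of degree at most $n+1$ in these variables and the coefficients of $V_j$, at most $Cm$ variables in all. By Lemma \ref{warren} with $q=0$, the coordinates of $\sum_j\zeta_j$ have at most $m^{CmD}$ patterns over all choices. For large $C_0$ this is less than $2^n$. Take the signs of $p$ from a missing pattern. Every function \eqref{rational} then differs from $p$ by at least $1$ in some coefficient, which proves the claim.

{\it Step 3.} By the Markov and Chebyshev inequalities, the derivatives of $p$ of order at most $2s$ are bounded by $m^C$ on $(1+m^{-2})Q$. Multiplying by a cutoff gives a smooth $\tilde p$ supported in $(-2,2)^k$, with $\|\tilde p\|_{C^{2s}}\le m^C$ and $\tilde p=p$ on $Q\times\{0\}$.

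Take a maximal $\rho/2$-separated subset of $\sph$. At each of its points $e_0$, complete an orthonormal basis and use the stereographic coordinates
\[
y\mapsto\frac{(1-|\rho'y|^2)e_0+2\rho'\sum_iy_ie_i}{1+|\rho'y|^2},\qquad y\in[-2,2]^k.
\]
Here $\rho'=c\rho$ is so small that the image lies within $\rho/5$ of $e_0$. Let $f$ equal $\tilde p$ in the coordinates of each of these disjoint images, and $0$ elsewhere. Lemma \ref{entropy}, for smoothness $2s-r$, shows that $(I-\Delta_0)^{r/2-s}$ is bounded on $L_\infty$. Therefore
\[
\|(I-\Delta_0)^{r/2}f\|_\infty\le C\|f\|_{C^{2s}}\le m^C\rho^{-2s}\le e^{CJ}.
\]
For any $F\in\HH_{J,N}$, the ball from Step 1 contains one of the images. In its coordinates, $F$ has the form \eqref{rational} on $Q\times\{0\}$. So $\|f-F\|_\infty\ge1$. Since $\HH_{J,N}$ is closed under scalar multiples, normalizing $f$ finishes the proof.
\end{proof}

\subsection{General error bounds}

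\begin{prop}\label{lower}
Let $0<\delta<1$, $J\ge2$ and $N\ge1$. If $E(J,N)<\eps\le1$, then
\[
H((1+\delta)\eps)\le2N\log_2J+\delta\eps^{-k/r}+C_\delta(N+J^2\log J).
\]
\end{prop}

\begin{proof}
Put $\delta'=\delta/6$. By Lemma \ref{entropy} there is $K=K(\delta)$ with $H(K\eps)\le\delta'\eps^{-k/r}$. Fix a corresponding cover of $\BB$. By (F1), choose $n\le C_\delta\eps^{-1/r}$ with $\|f-L_nf\|_\infty\le\delta'\eps$ on $\BB$. Let $X$ be a geodesic $\delta'/(2n)$-net of $\sph$ with at most $C_\delta\eps^{-k/r}$ points. By (F2), polynomials $p$ of degree at most $2n$ satisfy $\|p\|_\infty\le(1-\delta')^{-1}\max_X|p|$.

For $f\in\BB$ choose a center $f_0$ within $K\eps$ of $f$, and $F_f\in\HH_{J,N}$ within $\eps$ of $f$. Record $f_0$ and the truth values of
\[
F_f(x)>f_0(x)+l\delta'\eps,\qquad x\in X,\quad l\in\ZZ,\quad|l|\le(K+1)/\delta'+1.
\]
There are $m\le C_\delta\eps^{-k/r}$ such tests. Apply Lemma \ref{count} with $\tau=\tau(\delta)$ so small that $\tau m\le\delta'\eps^{-k/r}$. The binary logarithm of the number of records is then at most the asserted bound.

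If $f$ and $f'$ have the same record, then $|F_f-F_{f'}|\le\delta'\eps$ on $X$. So $|L_n(f-f')|\le(2+3\delta')\eps$ on $X$, and
\[
\|f-f'\|_\infty\le\frac{2+3\delta'}{1-\delta'}\,\eps+2\delta'\eps\le2(1+\delta)\eps.
\]
A set with this diameter lies in the ball of radius $(1+\delta)\eps$ about the mean of its pointwise supremum and infimum.
\end{proof}

From now on let $\gamma=\liminf_{\eps\to0}\eps^{k/r}H(\eps)$. By Lemma \ref{entropy}, $0<\gamma<\infty$.

\begin{prop}\label{upper}
If $J,N\to\infty$ and $\log N=o(J)$, then
\[
\limsup\,(2N\log_2J)^{r/k}E(J,N)\le\gamma^{r/k}.
\]
\end{prop}

\begin{proof}
{\it Step 1: isolating one band.} Fix $0<\delta<1/10$. For $t>0$ put $\Gamma=(\gamma+2\delta)t^{-k/r}$. Since $s>r$, we can fix $t$ so small, and then $A$ so large, that
\begin{equation}\label{choices}
C(\delta t)^{-k/s}\le\delta t^{-k/r},\qquad C(\delta\Gamma)^{-s/k}\le\delta t,\qquad CA^{-r}\le\delta t.
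\end{equation}
Here $C$ is large and depends only on $d$ and $r$. For $f\in\BB$ and $\Psi=(I-\Delta_0)^{r/2}f$, (F1) gives
\begin{equation}\label{split}
\|n^rf-n^rL_nf-\TT_n\Psi\|_\infty\le\delta t.
\end{equation}
By Lemma \ref{entropy}, (F4) and \eqref{choices}, $H(\delta t;n^rL_n\BB)\le\delta t^{-k/r}n^k$. Take $n=\lfloor(t/\eps)^{1/r}\rfloor$ along a sequence of $\eps$ realizing the liminf. This gives $H(tn^{-r})\le(\gamma+\delta)t^{-k/r}n^k$ for infinitely many $n$. For these $n$, \eqref{split} yields
\begin{equation}\label{band}
H\big((1+2\delta)t;\{\TT_n\Psi:\|\Psi\|_\infty\le1\}\big)\le\Gamma n^k.
\end{equation}

{\it Step 2: packing and covering.} Apply Lemma \ref{flat} with $\tau=\delta t$, and decrease $\rho$ so that $\sqrt{1-\rho^2}>1-\delta/2$. Partition $\sph$ into spherical polytopes of diameter less than $\rho/2$, and view each in a chart centered at one of its points. The images are Jordan measurable, with total volume between $\sqrt{1-\rho^2}\,\Omega$ and $\Omega$. So for a small $a>0$ there are two families of closed, axis-parallel cubes of side $a$ in $\{|y|\le\rho\}$, each cube coming with a chart:
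\begin{itemize}
\item $m^k$ cubes whose images on $\sph$ are disjoint, where $m\in\NN$ and $(ma)^k\ge(1-\delta)\Omega$;
\item $I$ cubes whose interiors have images covering $\sph$, where $Ia^k\le(1+\delta)\Omega$.
\end{itemize}

{\it Step 3: a flat dictionary.} Let $\mathcal F=\{\kappa*\Phi:\|\Phi\|_\infty\le1\}$. This class is translation invariant, uniformly bounded and uniformly Lipschitz. Let $\mathsf h(X)$ be the entropy at radius $(1+3\delta)t$ of its restriction to $[0,X]^k$.

Tile $[0,ma]^k$ by translates $Q_i+z_i$ of the cubes of the first family. Enlarge these cubes slightly to $Q_i'$, keeping their images $\iota_i(Q_i')$ disjoint. Given $\Phi$, define $\Psi(\iota_i(y))=\Phi(n(y+z_i))$ for $y\in Q_i'$, and $\Psi=0$ elsewhere. For large $n$, Lemma \ref{flat} gives
\[
\big|(\TT_n\Psi)(\iota_i(y))-(\kappa*\Phi)(n(y+z_i))\big|\le\delta t,\qquad y\in Q_i.
\]
So for one large $n$ satisfying \eqref{band}, the cover in \eqref{band} transfers to $[0,X_0]^k$ with $X_0=nma$, and $\mathsf h(X_0)\le\Gamma n^k$. Covering translates of this cube separately gives $\mathsf h(X)\le\lceil X/X_0\rceil^k\mathsf h(X_0)$. Thus
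\begin{equation}\label{density}
\mathsf h(X)\le(1+o(1))\frac{\Gamma X^k}{(1-\delta)\Omega},\qquad X\to\infty.
\end{equation}

{\it Step 4: coding.} All choices so far are independent of $J$, $N$ and $f$. Fix patches with $\sum\omega_i=1$ on the second family, and now put
\[
n=\Big\lfloor\Big(\frac{(1-\delta)^4\,2N\log_2J}{\Gamma}\Big)^{1/k}\Big\rfloor,\qquad
M=\Big\lfloor\Big(\frac{2(1-\delta)N}{I}\Big)^{1/k}\Big\rfloor,\qquad X=\frac{an}M.
\]
Then $X^k=(1+o(1))(1-\delta)^3Ia^k\Gamma^{-1}\log_2J$. By \eqref{density}, eventually
\[
\mathsf h(X)\le(1+o(1))(1-\delta)^2(1+\delta)\log_2J\le(1-\delta)\log_2J.
\]

Let $f\in\BB$ and $\Psi=(I-\Delta_0)^{r/2}f$. On each patch, Lemma \ref{flat} shows that $\TT_n\Psi$ is within $\delta t$ of a function $v(y)$, where $v$ is an element of $\mathcal F$ on $[0,an]^k$, rescaled to $[0,1]^k$. The $M^k$ blocks of $v$ are rescaled elements of $\mathcal F$ on $[0,X]^k$. So Lemma \ref{lookup}(b) applies with
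\[
P\le J^{1-\delta},\qquad\eps=(1+3\delta)t,\qquad\Lambda=O\big((\log J)^{1/k}\big),\qquad R=\lceil\log J\rceil.
\]
Since $k\ge2$, we have $\Lambda/R\to0$. Summing over the patches approximates $\TT_n\Psi$ within $(1+4\delta)t+o(1)$, uniformly in $f$, by a superposition of type
\[
\big(I(M^k+1),\ O(\log N+J^{1-\delta}\log^kJ),\ O(1)\big).
\]

The function $n^rL_nf$ has $C^s$ norm at most $Cn^s$. Lemma \ref{smooth} with $q=\lfloor\delta N\rfloor$ and $P=\lfloor J^{1/3}\rfloor$ approximates it within
\[
Cn^s(\delta N\log J)^{-s/k}\le C(\delta\Gamma)^{-s/k}\le\delta t.
\]
The sum of the two superpositions has at most $(2-\delta)N+I+1$ intervals, bounded width, and $L=o(J)$. By Lemma \ref{realize} it eventually lies in $\HH_{J,N}$. Together with \eqref{split} this gives
\[
E(J,N)\le(1+7\delta)\,tn^{-r}=(1+7\delta+o(1))\left(\frac{\gamma+2\delta}{(1-\delta)^4\,2N\log_2J}\right)^{r/k}.
\]
Now let $\delta\to0$.
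\end{proof}

\subsection{Proving the main results}

\begin{proof}[Proof of Theorem \ref{thm1}]
Proposition \ref{upper} gives the upper bound, with $\gamma$ defined as a liminf. In particular $E(J,N)\to0$, and $E(J,N)>0$ by Lemma \ref{saturate}. Apply Proposition \ref{lower} with $\eps=(1+\delta)E(J,N)$. Since $N+J^2\log J=o(N\log J)$, we obtain
\[
\big(\gamma(1+\delta)^{-k/r}-\delta-o(1)\big)\eps^{-k/r}\le(1+o(1))\,2N\log_2J.
\]
Letting $\delta\to0$ gives the matching lower bound.

It remains to see that the liminf is a limit. For small $\eps$ put
\[
J=\lfloor\eps^{-k/(4r)}\rfloor,\qquad N=\big\lceil(\gamma+\delta)\eps^{-k/r}/(2\log_2J)\big\rceil.
\]
Proposition \ref{upper} gives $E(J,N)<\eps$. Then Proposition \ref{lower} gives $H((1+\delta)\eps)\le(\gamma+2\delta+o(1))\eps^{-k/r}$. As $\delta$ is arbitrary, $\limsup\eps^{k/r}H(\eps)\le\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
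The lower bound $e^{-CJ}$ is Lemma \ref{saturate}. For the other lower bound we may assume that $\eps=2E(J,N)$ is small. Proposition \ref{lower} with a small fixed $\delta$, together with Lemma \ref{entropy}, gives $c\eps^{-k/r}\le C(J^2+N)\log J$.

For the upper bound we may assume that $J$ is large, since $\BB$ is bounded. Suppose that $Z\ge1$ and that $\HH_{J,N}$ approximates the unit ball of $C^s(\sph)$ within $CZ^{-s/k}$. Approximating $L_nf$ with $n=\lceil Z^{1/k}\rceil$ then gives $E(J,N)\le CZ^{-r/k}$, by (F1) and Lemma \ref{entropy}. We exhibit two such values of $Z$.

By \cite[Theorem 1]{Siegel}, ReLU networks of width $25k+31$ and depth $L$ approximate the unit ball of $C^s([0,1]^k)$ uniformly within $CL^{-2s/k}$. Use this on a fixed system of patches, multiply by the $\omega_i$ to the same accuracy in depth $O(\log L)$, and add. The result has fixed width and depth $O(L)$. After an affine rescaling of the output, it is a superposition of type $(1,CL,\nu)$ with $g(t)=t$. By Lemma \ref{realize} with $L=\lfloor cJ\rfloor$, we may take $Z=J^2$.

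If $2N\ge q_0$, apply Lemmas \ref{smooth} and \ref{realize} with $q=\min\{2N,\lfloor e^{cJ}\rfloor\}$ and $P=\lfloor J^{1/3}\rfloor$, where $c$ is small. They show that we may take $Z=q\log J$. If $2N<q_0$, then $N\log J\le CJ^2$ and the first value of $Z$ suffices. The better of the two estimates is the asserted bound.
\end{proof}

\section{Conclusion and Discussion}

When $N$ lies between $J^2$ and an exponential in $J$, in the sense of Theorem \ref{thm1}, the network of \cite{FFHZ} is an asymptotically optimal code for Sobolev functions on the sphere. The convolutional layers compute addresses, the output coefficients hold a dictionary of local shapes, and each zero of the shared spline selects one of $J^{1-o(1)}$ entries.

Three matters are left open. The constant $\gamma$ is identified as the entropy constant of $\BB$, but its numerical value is not computed. For $N=o(J^2)$, the bounds in Theorem \ref{thm2} differ by a factor of up to $(\log J)^{r/k}$. Finally, the construction uses very large output coefficients and depends discontinuously on $f$, and we have not determined what a knot is worth under moderate bounds on the weights.

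\end{document}
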